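# Capacity Bounds for Diamond Networks via Non-Degraded Auxiliary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-relay diamond networks are considered in which bit-pipes connect the source to the relays and a memoryless multiple access channel (MAC) connects the relays to the sink. A capacity upper bound is derived that never exceeds the bound of Saeedi Bidokhti and Kramer. Over finite-alphabet MACs, the ratio of their bound to the new one has supremum $4/3$, and no valid bound can gain a larger factor.

The new bound is evaluated for two families of MACs. For real Gaussian MACs with i.i.d. fading known only at the sink, it gives the capacity under an explicit condition. For every fading law with a finite logarithmic moment, this settles all bit-pipe capacities whose sum is below a threshold strictly larger than the sum capacity of the MAC. For the binary adder MAC followed by symmetric noise with error probability at most $1/7$, it gives the capacity for all bit-pipe capacities. Each family contains networks for which the new bound is tight and the earlier bound is not.

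## I. Introduction

In a diamond network [1], a source reaches a sink only through two parallel relays. When the first hop consists of two bit-pipes, the main design question is how dependent the relay codewords should be. Dependence raises the rate that the MAC can carry, but it makes the pipes carry overlapping information.

Traskov and Kramer [2] expressed this trade-off as a multi-letter formula and gave a lower bound based on Marton's coding. Kang, Liu and Chong [3] obtained a converse for the Gaussian MAC from a device of Ozarow [4]. Saeedi Bidokhti and Kramer [5, Theorem 3] sharpened that converse and extended it to general MACs. They found the capacity for the binary adder MAC, and for the Gaussian MAC up to a threshold. The method has since been carried over to more relays [6], conferencing relays [7] and vector receivers [8]. Gohari and Kramer [9] recover the bound of [5] from a general dependence balance inequality.

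The bound of [5] measures dependence with an auxiliary output $U$ that is a degraded copy of the MAC output $Y$. Its capacity results choose $U$ so that the inputs become conditionally independent. An occasional deep fade is enough to make this impossible. One can admit an arbitrary $U$ by handing it to the sink, as in [9], [10], but this overstates what the sink knows.

We instead charge $U$ only for the amount by which $Y$ fails to be less noisy than $U$. The tool is the Csiszár–Körner sum identity [11], used as in the auxiliary receiver method of Gohari and Nair [12]. Our contributions are the resulting bound, auxiliary channels that make it tight, and proofs that neither a degraded $U$ nor a $U$ handed to the sink can do the same.

Section II describes the model, and Section III collects achievable rates. Section IV proves the upper bound and determines its largest gain over [5]. Section V treats Gaussian MACs with fading known at the sink, and Section VI treats noisy binary adder MACs. We do not determine the capacity of the unfaded Gaussian network in the range left open in [5].

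## II. Preliminaries

### A. Notation

Rates are in nats unless stated otherwise. We write $\mathbf X=(X_1,X_2)$. To treat three cuts at once, we let $X_0$ be a constant and put $C_0=0$. For a channel $W$, the output laws under an input $\mathbf x$ and an input law $\mu$ are $W_{\mathbf x}$ and $\mu W$. Relative entropy is $D(\cdot\|\cdot)$, and $\|\cdot\|$ is the $L^2$ norm. The divergence of a $\pm1$ variable with mean $z$ from a fair sign is

$$d(z)=\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}.\tag{1}$$

### B. Model

The source holds a uniform message of rate $R$ and sends an index of entropy at most $nC_j$ to relay $j=1,2$. The relay maps its index to $X_j^n$. The sink decodes from the output $Y^n$ of a memoryless MAC $W$. The capacity $C^\diamond$ is the supremum of the rates attainable with vanishing error probability.

The MAC either has finite alphabets or is the Gaussian MAC of Section V, with the constraints $\frac1n\sum_i\mathbb EX_{ji}^2\le P_j$. In the Gaussian case an input law is *admissible* if $\mathbb EX_j^2\le P_j$. In the finite case every law is admissible. Suprema over $p(\mathbf x)$ run over admissible laws.

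Put $J=I(X_1;X_2)$ and $G_j=I(\mathbf X;Y|X_j)$ for $j=0,1,2$. The cut-set bound is

$$\bar C_{\rm cut}=\sup_{p(\mathbf x)}\min\Big\{C_1+C_2,\ \min_{j=0,1,2}(C_j+G_j)\Big\}.\tag{2}$$

## III. Lower Bound

We use the following result on superposition and Marton coding.

**Lemma 1** ([5, Theorem 1]; see also [3]). *For any $p(t,\mathbf x)$ with admissible $p(\mathbf x)$,*

$$C^\diamond\ge\min\left\{\begin{array}{l}C_1+C_2-I(X_1;X_2|T),\\ C_1+I(X_2;Y|X_1T),\\ C_2+I(X_1;Y|X_2T),\\ \frac12\big(C_1+C_2+I(\mathbf X;Y|T)-I(X_1;X_2|T)\big),\\ I(\mathbf X;Y)\end{array}\right\}.\tag{3}$$

The lemma may be applied to blocks of channel uses. As in [5], it extends to Gaussian channels by quantization [13]. Its first consequence limits what any converse can gain.

**Proposition 1.** *Every finite-alphabet MAC has $C^\diamond\ge\frac34\bar C_{\rm cut}$.*

*Proof.* Take a law attaining $c=\bar C_{\rm cut}$ and put $a_j=c-C_j$. Then $G_j\ge a_j$ and $a_1+a_2\le c$. With $T=X_1$ and pipes $(C_1',C_2')$, Lemma 1 gives the rate $\min\{C_2',C_1'+G_1,G_0\}$. Hence $c$ is achievable if $a_2\le0$, and by symmetry if $a_1\le0$.

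Otherwise, the rate $t+a_1$ is achievable with pipes $(t,t+a_1)$ for $0\le t\le C_1$. Likewise, $t'+a_2$ is achievable with pipes $(t'+a_2,t')$ for $0\le t'\le C_2$. Use the first scheme a fraction $a_1/(a_1+a_2)$ of the time, and put $z=a_1a_2/(a_1+a_2)$.

The time average $\bar t$ of $t$ and $t'$ ranges over $[0,c-a_1-a_2+2z]$. Choose $\bar t=c-a_1-a_2+z$. The pipes then carry $\bar t+a_2-z=C_1$ and $\bar t+a_1-z=C_2$. The rate is $c-z\ge c-(a_1+a_2)/4\ge3c/4$. ∎

Both of our examples use a one-parameter family of inputs. Call admissible laws $\mu_\rho$, $0\le\rho\le\bar\rho$, a *regular family* if:

- $J$ and $G_0$ are continuous and strictly increasing in $\rho$, with $J(0)=0$ and possibly $J(\bar\rho)=\infty$;
- $G_1$ and $G_2$ are continuous and non-increasing;
- the supremum in (2) may be restricted to the family.

Lemma 1 with constant $T$ gives the Marton rate

$$R_{\rm M}=\max_{0\le\rho\le\bar\rho}\min\Big\{C_1+C_2-J(\rho),\ \min_{j=0,1,2}\big(C_j+G_j(\rho)\big)\Big\}.\tag{4}$$

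Call $(C_1,C_2)$ *critical* if some $\rho^*\in(0,\bar\rho)$ satisfies

$$C_1+C_2=J(\rho^*)+G_0(\rho^*),\qquad C_j+G_j(\rho^*)>G_0(\rho^*),\quad j=1,2.\tag{5}$$

We then write $\mu^*=\mu_{\rho^*}$. The next two lemmas are proved in Appendix A.

**Lemma 2.** *If $(C_1,C_2)$ is not critical, then $C^\diamond=R_{\rm M}=\bar C_{\rm cut}$. If it is critical, then $R_{\rm M}=G_0(\rho^*)<\bar C_{\rm cut}$.*

**Lemma 3.** *Let $(C_1,C_2)$ be critical. Suppose that under $\mu^*$ some bounded zero-mean functions $f_1(X_1)$ and $f_2(X_2)$ satisfy*

$$\mathbb E[f_1f_2]>\|\mathbb E[f_1|Y]\|\,\|\mathbb E[f_2|Y]\|.\tag{6}$$

*Then $C^\diamond>R_{\rm M}$.*

**Remark 1.** We have $J+G_1+G_2-G_0=I(X_1;X_2|Y)$. So if $C_1=C_2$ and $G_1=G_2$, the inequalities in (5) say that $I(X_1;X_2|Y)>0$.

## IV. An Upper Bound

Every reliable sequence of codes satisfies [2], [5]

$$\begin{aligned}nR&\le nC_1+nC_2-I(X_1^n;X_2^n)+o(n),\\ nR&\le nC_j+I(\mathbf X^n;Y^n|X_j^n)+o(n),\qquad j=0,1,2.\end{aligned}\tag{7}$$

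Throughout, we consider only auxiliary channels for which $I(\mathbf X;U)$ is bounded over admissible inputs. Define

$$B=I(\mathbf X;U|Q)-I(\mathbf X;U|X_1Q)-I(\mathbf X;U|X_2Q).\tag{8}$$

This equals $I(X_1;X_2|Q)-I(X_1;X_2|UQ)$ whenever $I(X_1;X_2|Q)$ is finite. The bound of [5, Theorem 3] is

$$\bar C_{\rm SK}=\sup_{p(\mathbf x)}\inf_{p(u|y)}\sup_{p(q|\mathbf x)}\min\Big\{C_1+C_2,\ C_1+C_2-B,\ \min_j\big(C_j+I(\mathbf X;Y|X_jQ)\big)\Big\}.\tag{9}$$

Let $\bar C_{\rm enh}$ be the variant with an enhanced sink: allow every $p(u|\mathbf x,y)$ in (9), and replace $Y$ by $(Y,U)$ in the three cut terms. Our main result is the following.

**Theorem 1.** *The capacity satisfies $C^\diamond\le\bar C$, where*

$$\bar C=\sup_{p(\mathbf x)}\ \inf_{p(u|\mathbf x)}\ \sup_{p(q,v_0,v_1,v_2|\mathbf x)}\min\left\{\begin{array}{l}C_1+C_2,\\ C_1+C_2-B,\\ C_j+I(\mathbf X;Y|X_jQ)+\Xi_j,\quad j=0,1,2\end{array}\right\}.\tag{10}$$

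*Here $(Q,V_0,V_1,V_2)-\mathbf X-(Y,U)$ is a Markov chain, and*

$$\Xi_j=I(V_j;U|X_jQ)-I(V_j;Y|X_jQ).\tag{11}$$

**Remark 2.** For any coupling of $Y$ and $U$ given $\mathbf X$, we have $\Xi_j\le I(V_j;U|YX_jQ)\le I(\mathbf X;U|YX_jQ)$. The last term vanishes for degraded $U$. Therefore

$$C^\diamond\le\bar C\le\bar C_{\rm enh}\le\bar C_{\rm SK}\le\bar C_{\rm cut}.\tag{12}$$

*Proof of Theorem 1.* Fix a code and a channel $p(u|\mathbf x)$. Pass $\mathbf X^n$ through this channel memorylessly, independently of $Y^n$, to obtain $U^n$. Since $I(X_1^n;U^n)\le I(X_1^n;X_2^n)+I(X_1^n;U^n|X_2^n)$, we have

$$\begin{aligned}I(X_1^n;X_2^n)&\ge I(\mathbf X^n;U^n)-\sum_{j=1,2}I(\mathbf X^n;U^n|X_j^n)\\&\ge\sum_i\Big[I(\mathbf X_i;U_i|U^{i-1})-\sum_{j=1,2}I(\mathbf X_i;U_i|X_{ji}U^{i-1})\Big].\end{aligned}$$

This step is the one in [5], and it uses only memorylessness.

For the cuts, put $V_{ji}=(X_j^n,Y_{i+1}^n)$. Then

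$$\begin{aligned}I(\mathbf X^n;Y^n|X_j^n)&=\sum_iI(\mathbf X_iU^{i-1};Y_i|V_{ji})\\&=\sum_i\big[I(U^{i-1};Y_i|V_{ji})+I(\mathbf X_i;Y_i|V_{ji}U^{i-1})\big]\\&\overset{(a)}=\sum_i\big[I(Y_{i+1}^n;U_i|X_j^nU^{i-1})+I(\mathbf X_i;Y_i|V_{ji}U^{i-1})\big]\\&\le\sum_i\big[I(V_{ji};U_i|X_{ji}U^{i-1})+I(\mathbf X_i;Y_i|V_{ji}U^{i-1})\big].\end{aligned}$$

Step $(a)$ is the sum identity: both first sums equal $\sum_{l<i}I(U_l;Y_i|X_j^nU^{l-1}Y_{i+1}^n)$. Since $V_{ji}$ contains $X_{ji}$ and $(V_{ji},U^{i-1})-\mathbf X_i-Y_i$ is a Markov chain,

$$I(\mathbf X_i;Y_i|V_{ji}U^{i-1})=I(\mathbf X_i;Y_i|X_{ji}U^{i-1})-I(V_{ji};Y_i|X_{ji}U^{i-1}).$$

Let $N$ be an independent uniform time index. Set $Q=(N,U^{N-1})$, $V_j=V_{jN}$ and $(\mathbf X,Y,U)=(\mathbf X_N,Y_N,U_N)$. The required Markov chain holds, and by (7) every term in (10) is at least $R-o(1)$. The law of $\mathbf X$ is admissible. Neither this law nor the $o(1)$ term depends on $p(u|\mathbf x)$, so $R\le\bar C$. ∎

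The gain over (9) can be as large as Proposition 1 permits. The proof is in Appendix B.

**Theorem 2.** *Over all finite-alphabet MACs and all $C_1,C_2$ with $C^\diamond>0$,*

$$\sup\frac{\bar C_{\rm SK}}{\bar C}=\sup\frac{\bar C_{\rm SK}}{C^\diamond}=\frac43 .$$

We next turn Theorem 1 into a test for capacity. Consider a critical pair for which $\mu^*$ has a positive pmf or density, and put

$$\ell(\mathbf x)=D(W_{\mathbf x}\|\mu^*W),\qquad \imath(\mathbf x)=\ln\frac{\mu^*(\mathbf x)}{\mu^*(x_1)\mu^*(x_2)}.$$

In the Gaussian case we take $\mu^*$ Gaussian, so both functions are quadratic polynomials.

**Corollary 1.** *In this setting, suppose that a channel $K(u|\mathbf x)$ and a number $\lambda>0$ satisfy:*

*(C1) for each $u$, $\mu^*(\mathbf x)K(u|\mathbf x)$ is a function of $x_1$ times a function of $x_2$;*

*(C2) $D(\mu K\|\mu^*K)\le\min(1,\lambda)\,D(\mu W\|\mu^*W)$ for every input law $\mu$ with finite second moments;*

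*(C3) $\mu^*$ maximizes $\mathbb E_\mu[\lambda\ell-\imath]$ over admissible $\mu$.*

*Then $C^\diamond=\bar C=R_{\rm M}$.*

*Proof.* Applied to point masses, (C2) gives $D(K_{\mathbf x}\|\mu^*K)\le\ell(\mathbf x)$. So $K$ is allowed in (10), and all quantities below are finite.

Fix $p(\mathbf x)$, $Q$ and $V_0$. Write $D_Y(Q)=\mathbb E\,D(p_{Y|Q}\|\mu^*W)$ and $D_U(Q)=\mathbb E\,D(p_{U|Q}\|\mu^*K)$, and similarly with $QV_0$ in place of $Q$. Let $\theta=\min(1,\lambda)$. Convexity and (C2) give $D_U(Q)\le D_U(QV_0)\le\theta D_Y(QV_0)$. Hence

$$\begin{aligned}I(\mathbf X;Y|Q)+\Xi_0&=\mathbb E\ell-D_Y(QV_0)+D_U(QV_0)-D_U(Q)\\&\le\mathbb E\ell-D_U(Q)/\theta.\end{aligned}\tag{13}$$

Let $p^*$ denote laws induced by $\mu^*$ and $K$. Whenever $K(u|\mathbf x)>0$, (C1) gives

$$\imath(\mathbf x)=\ln\frac{p^*(u|x_1)\,p^*(u|x_2)}{p^*(u)\,K(u|\mathbf x)}.$$

Averaging over $u$ yields $\imath(\mathbf x)=D(K_{\mathbf x}\|\mu^*K)-\sum_{j=1,2}D(K_{\mathbf x}\|p^*_{U|x_j})$. We also have

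$$I(\mathbf X;U|Q)=\mathbb ED(K_{\mathbf X}\|\mu^*K)-D_U(Q),\qquad I(\mathbf X;U|X_jQ)\le\mathbb ED(K_{\mathbf X}\|p^*_{U|X_j}).$$

Therefore

$$C_1+C_2-B\le C_1+C_2-\mathbb E\imath+D_U(Q).\tag{14}$$

Add $\lambda$ times (13) to (14). Using $\lambda\ge\theta$, (C3) and (5), we obtain

$$(1+\lambda)\bar C\le C_1+C_2+\lambda G_0(\rho^*)-J(\rho^*)=(1+\lambda)R_{\rm M}.\qquad∎$$

The following lemma, proved in Appendix C, shows when $\bar C_{\rm SK}$ and $\bar C_{\rm enh}$ cannot reach $R_{\rm M}$. Let $b(\mathbf x,\mathbf x')=\int\sqrt{dW_{\mathbf x}\,dW_{\mathbf x'}}$ be the Bhattacharyya coefficient.

**Lemma 4.** *Let $(C_1,C_2)$ be critical and let $\mu^*$ have a positive pmf or density. Suppose that*

$$b(\mathbf x,\mathbf x')\sqrt{\mu^*(\mathbf x)\mu^*(\mathbf x')}>\sqrt{\mu^*(x_1,x_2')\mu^*(x_1',x_2)}\tag{15}$$

*on a set of pairs $(\mathbf x,\mathbf x')$ of positive counting or Lebesgue measure, respectively. Then $\bar C_{\rm SK}\ge\bar C_{\rm enh}>R_{\rm M}$.*

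## V. The Gaussian MAC with Fading

The sink observes $Y=(\tilde Y,H_1,H_2)$, where

$$\tilde Y=H_1X_1+H_2X_2+Z,\qquad Z\sim\mathcal N(0,1).$$

The real pair $(H_1,H_2)$ is i.i.d. over time, independent of the noise, and unknown to the source and the relays. Its law is arbitrary subject to $\mathbb E\ln(1+H_1^2+H_2^2)<\infty$. The powers $P_1,P_2$ are positive.

Let $\mu_\rho$ be the zero-mean Gaussian law with variances $P_1,P_2$ and correlation coefficient $\rho$. Put $s=P_1H_1^2+P_2H_2^2+2\rho\sqrt{P_1P_2}H_1H_2$. Then

$$J=-\tfrac12\ln(1-\rho^2),\qquad G_0=\tfrac12\mathbb E\ln(1+s),\qquad G_1=\tfrac12\mathbb E\ln\big(1+(1-\rho^2)P_2H_2^2\big),$$

and $G_2$ is symmetric to $G_1$. By the maximum entropy theorem and monotonicity in the input covariance, these laws suffice in (2).

The function $G_0$ is concave. Changing the signs of $X_2$ and $H_2$ if necessary, we assume $G_0'(0)\ge0$. Let $\bar\rho$ be the smallest maximizer of $G_0$ on $[0,1]$. Moving $\rho$ to the nearest point of $[0,\bar\rho]$ decreases no $G_j$, so $\{\mu_\rho:0\le\rho\le\bar\rho\}$ is a regular family.

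By Lemma 2, only critical pairs remain. At $\rho=\rho^*$, define

$$\beta=\frac{\rho}{(1-\rho^2)\sqrt{P_1P_2}},\qquad \phi=\frac{H_1H_2}{1+s},\qquad \kappa=\frac{H_1H_2-\beta}{1+s}.\tag{16}$$

**Theorem 3.** *Let $(C_1,C_2)$ be critical.*

*(a) We have $C^\diamond=\bar C=R_{\rm M}$ if some fading event $\mathcal A\subseteq\{H_1H_2>0\}$ satisfies*

$$\mathbb E[\kappa\,|\,H_1/H_2,\mathcal A]\ge0\ \text{ a.s.},\qquad \mathbb E[(\beta+\kappa)1_{\mathcal A}]\ge\max\{\beta,\mathbb E\phi\}.\tag{17}$$

*(b) There is a $\rho_1\in(0,\bar\rho)$, depending only on the fading law and the powers, such that $\mathcal A=\{H_1H_2\ge\beta\}$ satisfies (17) whenever $\rho^*\le\rho_1$.*

*(c) If $H_1=H_2$, then $C^\diamond=R_{\rm M}$ if and only if $\mathbb E\kappa\ge0$.*

*(d) If $\Pr(H_1H_2<\beta)>0$, then $\bar C_{\rm SK}\ge\bar C_{\rm enh}>R_{\rm M}$.*

**Remark 3.** If $\bar\rho=0$, no pair is critical. Otherwise, Lemma 2 and part (b) give the capacity whenever $C_1+C_2\le G_0(\rho_1)+J(\rho_1)$. This threshold exceeds the sum capacity $G_0(0)$ of the MAC. If the gains have full support, as independent Gaussian gains with nonzero means do, then (d) applies to every critical pair.

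**Remark 4.** For $H_1=H_2=1$, the condition in (c) is $\beta\le1$. This is the threshold $\rho^*\le\rho^{(2)}$ of [5, Theorems 5 and 6].

**Remark 5.** Suppose each link independently has gain $1$ with probability $0.9$ and gain $0$ otherwise. Let $P_1=P_2=1$ and $C_1=C_2=C$. With $\mathcal A=\{H_1=H_2=1\}$, condition (17) reduces to $0.81(1+\rho^*)^2\ge\rho^*(3+2\rho^*)$, that is, $\rho^*\le3/7$. Thus Theorem 1 is tight and (9) is loose for $0.37\le C\le0.51$ bits.

The proof uses Costa's theorem [14]: if $S$ has finite variance and is independent of $Z$, then $\mathsf N(t)=\exp(2h(S+\sqrt tZ))$ is concave for $t>0$. This theorem has been used in converses for fading broadcast channels [15]. We need the following known consequence.

**Lemma 5.** *Let $\psi_S(r)$ be the divergence of $\sqrt rS+\sqrt{1-r}Z$ from $\mathcal N(0,1)$. Then $\psi_S$ is convex on $[0,1)$ and $\psi_S(0)=0$.*

*Proof.* We have $\exp(2h(\sqrt rS+\sqrt{1-r}Z))=r\,\mathsf N((1-r)/r)$. This is concave on $(0,1)$, being a perspective of a concave function, and so its logarithm is concave. The divergence is an affine function of $r$ minus the entropy. It is continuous at $0$ because it is non-negative and the entropy is at least $h(\sqrt{1-r}Z)$. ∎

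*Proof of Theorem 3.* Put $r=s/(1+s)$, so that $\beta+\kappa=\phi+\beta r$. Note that $\mathbb E\phi=G_0'(\rho^*)/\sqrt{P_1P_2}>0$.

(a) We verify the conditions of Corollary 1. Direct computation gives

$$\ell(\mathbf x)=G_0+\frac12\mathbb E\frac{(H_1x_1+H_2x_2)^2-s}{1+s},$$

$$\imath(\mathbf x)=J+\beta x_1x_2-\frac{\rho^2}{2(1-\rho^2)}\Big(\frac{x_1^2}{P_1}+\frac{x_2^2}{P_2}\Big).$$

The coefficients are finite because $s\ge(1-\rho)(P_1H_1^2+P_2H_2^2)$. Take $\lambda=\beta/\mathbb E\phi$. In $\lambda\ell-\imath$ the term $x_1x_2$ cancels, and $x_1^2$ and $x_2^2$ have positive coefficients. This proves (C3).

Let $M=\mathbb E[(1+\kappa/\beta)1_{\mathcal A}]$. By (17), $1/M\le\min(1,\lambda)$. On $\mathcal A$ put $\tau=H_1/H_2$. Let $\nu$ be the law of $\tau$ after the fading law is reweighted by the non-negative factor $(1+\kappa/\beta)1_{\mathcal A}/M$. The auxiliary channel $K$ draws an independent $t\sim\nu$ and outputs

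$$U=\Big(t,\ \sqrt\beta\big(\sqrt t\,X_1+X_2/\sqrt t\big)+Z'\Big),\qquad Z'\sim\mathcal N(0,1).$$

Its log-density has cross term $-\beta x_1x_2$, which cancels that of $\mu^*$. This proves (C1).

For (C2), let $\mathbf X\sim\mu$ and define

$$\sigma_t=tP_1+P_2/t+2\rho\sqrt{P_1P_2},\qquad S_t=\frac{\sqrt t\,X_1+X_2/\sqrt t}{\sqrt{\sigma_t}},\qquad r_t=\frac{\beta\sigma_t}{1+\beta\sigma_t}.$$

Write $\psi_t=\psi_{S_t}$. Rescaling $U$ gives $D(\mu K\|\mu^*K)=\int\psi_t(r_t)\,d\nu(t)$. On $\mathcal A$ we have

$$s=H_1H_2\sigma_\tau,\qquad H_1X_1+H_2X_2=\pm\sqrt s\,S_\tau,\qquad r=(1+\kappa/\beta)\,r_\tau.$$

Put $g(\tau)=\mathbb E[1+\kappa/\beta\,|\,\tau,\mathcal A]$, which is at least $1$ by (17). Then

$$\begin{aligned}D(\mu W\|\mu^*W)&\ge\mathbb E[\psi_\tau(r)1_{\mathcal A}]\\&\ge\mathbb E[\psi_\tau(g(\tau)r_\tau)1_{\mathcal A}]\\&\ge\mathbb E[g(\tau)\psi_\tau(r_\tau)1_{\mathcal A}]=M\,D(\mu K\|\mu^*K).\end{aligned}$$

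The first step discards the fading states outside $\mathcal A$. The second is Jensen's inequality given $\tau$ and $\mathcal A$. The third uses convexity, $\psi_\tau(0)=0$ and $g\ge1$. This proves (C2).

(b) The first condition in (17) holds because $\kappa\ge0$ on $\mathcal A$. As $\rho^*\to0$, we have $\beta\to0$ and $1_{\mathcal A}\to1\{H_1H_2>0\}$. The limiting event has positive probability since $\bar\rho>0$. By Fatou's lemma, $\mathbb E[\phi1_{\mathcal A}]$ and $\mathbb E[r1_{\mathcal A}]$ stay bounded away from zero. For all small $\rho^*$ we therefore have $\mathbb E[(\beta+\kappa)1_{\mathcal A}]\ge\mathbb E[\phi1_{\mathcal A}]\ge\beta$, and

$$\mathbb E[(\beta+\kappa)1_{\mathcal A}]-\mathbb E\phi\ge\beta\big(\mathbb E[r1_{\mathcal A}]-\Pr(0<H_1H_2<\beta)\big)\ge0.$$

(c) Suppose $\mathbb E\kappa\ge0$ and take $\mathcal A=\{H_1\ne0\}$. Outside $\mathcal A$ we have $\kappa=-\beta$, so $\mathbb E[\kappa|\mathcal A]\ge0$. Also

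$$\mathbb E[(\beta+\kappa)1_{\mathcal A}]=\beta+\mathbb E\kappa=\mathbb E\phi+\beta\,\mathbb Er.$$

Thus (17) holds.

Now suppose $\mathbb E\kappa<0$. Under $\mu^*$, inverting the posterior precision matrix gives $\operatorname{Cov}(X_1,X_2|Y)=-P_1P_2(1-\rho^2)\kappa$. Each $\mathbb E[X_j|Y]$ is a positive constant times $\mathbb E[X_1+X_2|Y]$. Hence

$$\mathbb E[X_1X_2]-\|\mathbb E[X_1|Y]\|\,\|\mathbb E[X_2|Y]\|=\mathbb E\operatorname{Cov}(X_1,X_2|Y)>0.$$

By $L^2$ continuity, (6) holds when $f_j$ is $X_j$ clipped symmetrically at a high level. Lemma 3 gives $C^\diamond>R_{\rm M}$.

(d) With $\mathbf z=\mathbf x-\mathbf x'$, condition (15) reads

$$\mathbb E\exp\Big(\tfrac18\big[4\beta z_1z_2-(H_1z_1+H_2z_2)^2\big]\Big)>1.$$

Choose $(h_1,h_2)$ in the support of the fading law with $h_1h_2<\beta$. For these gains the quadratic form in brackets has determinant $4\beta(h_1h_2-\beta)<0$, so it is positive at some $\mathbf z$. It remains positive there for all nearby gains. The expectation therefore tends to infinity as $\mathbf z$ is scaled up. It is continuous in $\mathbf z$, so (15) holds on an open set and Lemma 4 applies. ∎

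## VI. The Noisy Binary Adder Channel

Let $X_1,X_2\in\{0,1\}$ and $S=X_1+X_2-1$. The output $Y\in\{-1,0,1\}$ equals $S$ with probability $1-\delta$ and each other value with probability $\delta/2$, where $0\le\delta<2/3$.

Let $\mu_\rho$ be the doubly symmetric binary law with $\Pr(X_1\ne X_2)=p=(1-\rho)/2$. Put $q=1-p$, $\gamma=1-3\delta/2$ and $w=\Pr(Y\ne0)=\gamma q+\delta$. With $H_\delta=H(1-\delta,\frac\delta2,\frac\delta2)$, we have $J=\ln2-H(p,q)$ and

$$G_0=H\big(\tfrac w2,1-w,\tfrac w2\big)-H_\delta,\qquad G_1=G_2=H\big(\gamma p+\tfrac\delta2,\gamma q+\tfrac\delta2,\tfrac\delta2\big)-H_\delta.$$

Each $G_j$ is concave in the input law and invariant under complementing both inputs. So doubly symmetric laws suffice in (2). As $G_0$ peaks at $\rho=1/3$ and $G_1$ peaks at $\rho=0$, the laws with $0\le\rho\le1/3$ form a regular family.

**Theorem 4.** *If $\delta\le1/7$, then for all $C_1,C_2$,*

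$$C^\diamond=\bar C=\max_{1/3\le p\le1/2}\min\big\{C_1+C_2-J,\ \min(C_1,C_2)+G_1,\ G_0\big\}.\tag{18}$$

*If $1/9<\delta\le1/7$, then $\bar C_{\rm SK}\ge\bar C_{\rm enh}>C^\diamond$ on a non-empty open interval of values $C_1=C_2$.*

**Remark 6.** The case $\delta=0$ is [5, Theorem 8]. The proof below does not need the generalization of Mrs. Gerber's lemma used there.

**Remark 7.** Some restriction on $\delta$ is necessary. For $f_j=2X_j-1$, condition (6) reads $\rho^*>\gamma^2q^2/w$. This holds near $\rho^*=1/3$ if $\gamma^2<1/2$. So (18) fails for some pipes when $(2-\sqrt2)/3<\delta<2/3$.

*Proof of Theorem 4.* By Lemma 2 and (12), we may assume that the pair is critical. Then $q$ and $w$ lie in $(\frac12,\frac23)$. Up to additive constants,

$$\ell=\gamma S^2\ln\frac{2(1-w)}w,\qquad \imath=S^2\ln\frac qp.$$

Choose $\lambda>0$ so that $\lambda\ell-\imath$ is constant, which gives (C3).

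Let $K(u|\mathbf x)=\frac12(1+ucS)$ for $u=\pm1$, where $c^2=1-(p/q)^2\le3/4$. The identity $q^2(1-c^2)=p^2$ gives (C1).

For (C2), let $m=\mathbb E_\mu S$. Since $w\ge1/3$, comparing power series shows that $1-w+w\cosh t\le e^{wt^2/2}$. The variational formula for divergence gives

$$D(\mu W\|\mu^*W)\ge\sup_t\Big(t\gamma m-\frac{wt^2}2\Big)=\frac{\gamma^2m^2}{2w}.$$

By (1), $D(\mu K\|\mu^*K)=d(cm)\le m^2d(c)$. It remains to show that $d(c)\le\min(1,\lambda)\gamma^2/(2w)$. First, $\gamma\ge11/14$ gives

$$d(c)\le d(\sqrt3/2)<0.45<\tfrac34\gamma^2\le\frac{\gamma^2}{2w}.$$

Second, $\ln\frac{2(1-w)}w\le\frac{2-3w}w=\frac{\gamma(2-3q)}w\le\frac\gamma{2w}$. By the choice of $\lambda$ and by (1),

$$\frac{\lambda\gamma^2}{2w}\ge\ln\frac qp=-\tfrac12\ln(1-c^2)\ge d(c).$$

Corollary 1 now proves (18).

For the last claim, take $\mathbf x=(0,0)$ and $\mathbf x'=(1,1)$. Condition (15) becomes $\sqrt{2\delta(1-\delta)}+\delta/2>p/q$. For $1/9<\delta\le1/7$ the left side exceeds $1/2$, so (15) holds for all $p$ slightly above $1/3$. The inputs are dependent given $Y=1$, so the corresponding symmetric pairs are critical by Remark 1. Lemma 4 completes the proof. ∎

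## VII. Conclusion

The auxiliary output in the converse of [5] need not be degraded. Removing this restriction lowers the bound by a factor approaching $4/3$ on suitable finite-alphabet MACs, which is the most possible. It also extends the capacity results of [5] to fading Gaussian MACs under (17), and to noisy binary adders with $\delta\le1/7$.

When both links share one fading gain, we identified exactly where the Gaussian Marton rate is optimal. For general fading, we proved only that (17) is sufficient. The capacity at the remaining critical pairs is not determined here.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* Put $m(\rho)=\min_{j=1,2}(C_j+G_j(\rho))$. If $C_1+C_2\le G_0(0)$, then (2) and (4) both equal $\min\{C_1+C_2,m(0)\}$.

Otherwise let $\rho^*$ be the largest $\rho$ with $J+G_0\le C_1+C_2$. For $\rho\le\rho^*$, both objectives equal $\min\{m,G_0\}$. If $\rho^*=\bar\rho$ or $m(\rho^*)\le G_0(\rho^*)$, no larger $\rho$ improves either objective, so $R_{\rm M}=\bar C_{\rm cut}$.

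The remaining case is exactly (5). There, monotonicity of $J$ and $G_0$ gives $R_{\rm M}=G_0(\rho^*)$. A slightly larger $\rho$ gives a larger value in (2). ∎

*Lemma 3.* We use a perturbation of high degree, in the spirit of [16]. Scale the functions so that $\|\mathbb E[f_j|Y]\|\le1<\mathbb E[f_1f_2]$. Choose $k$ with $\eta=(\mathbb E[f_1f_2])^k>2$. Put $F_j=\prod_{i=1}^kf_j(X_{ji})$ and $F=F_1+F_2$.

Let $T$ be a fair sign. Given $T$, let $\mathbf X^k$ have density $1+\epsilon TF$ with respect to $(\mu^*)^k$. For small $\epsilon$ this is a probability law, and the marginal of $\mathbf X^k$ is $(\mu^*)^k$. For each $O\in\{\mathbf X^k,X_1^k,X_2^k,Y^k\}$, (1) gives

$$I(T;O)=\mathbb E\,d(\epsilon\,\mathbb E[F|O])=\tfrac12\epsilon^2\|\mathbb E[F|O]\|^2+o(\epsilon^2).$$

Moreover,

$$\|F\|^2=\|F_1\|^2+\|F_2\|^2+2\eta,\qquad\|\mathbb E[F|X_j^k]\|^2\ge\|F_j\|^2+2\eta,\qquad\|\mathbb E[F|Y^k]\|^2\le4.$$

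For small $\epsilon>0$, it follows that

$$\begin{aligned}&I(X_1^k;X_2^k|T)+I(T;Y^k)-kJ(\rho^*)\\&\quad=I(T;\mathbf X^k)-I(T;X_1^k)-I(T;X_2^k)+I(T;Y^k)\le(2-\eta)\epsilon^2+o(\epsilon^2)<0.\end{aligned}$$

Apply (3) to $k$ channel uses and divide by $k$. The first and fourth terms exceed $R_{\rm M}$ by the last display. The second and third exceed $R_{\rm M}$ for small $\epsilon$ by (5). The fifth equals $R_{\rm M}$.

Hence $R_{\rm M}$ is achievable with both pipes strictly smaller. A higher rate is achievable with large finite pipes, using any $\rho\in(\rho^*,\bar\rho)$. Using that scheme for a small fraction of the time gives $C^\diamond>R_{\rm M}$. ∎

## Appendix B: Proof of Theorem 2

Both ratios are at most $4/3$ by (12) and Proposition 1. For the reverse inequality we use a MAC built from a two-player game, a type of construction studied in [17].

Fix $m\ge2$. Let $X_j=(L_j,A_j)$, where $L_j\in\{1,\dots,m\}$ and $A_j$ is a binary $m\times m$ array. The output is $Y=(L_1,L_2)$ if $A_1$ and $A_2$ differ exactly in position $(L_1,L_2)$. Otherwise $Y=*$. Take $C_1=C_2=\ln m$.

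*The bound (9).* Let $L_1,L_2,A_1$ be independent and uniform, and choose $A_2$ so that $Y\ne*$. Each $A_j$ is independent of $(L_1,L_2)$, so $G_0=2\ln m$ and $G_1=G_2=\ln m$. For constant $Q$ and any degraded $U$, independence of the labels gives

$$B=I(L_1;U)+I(L_2;U)-I(L_1L_2;U)\le0.$$

Thus $\bar C_{\rm SK}=2\ln m$.

*The bound (10).* Let $U=\mathbf X$ if $Y\ne*$, and $U=*$ otherwise. We claim that every input law satisfies

$$H(U|X_1)+H(U|X_2)\le\ln(9m)+\ln\big(1+H(U)/\ln2\big).\tag{19}$$

This is an entropic form of edge isoperimetry on the hypercube.

Let $\nu$ be the average of the laws of $A_1$ and $A_2$, and order the array positions. Call a position *light* for an array $a$ if, under $\nu$, the entry of $a$ there has conditional probability at most $1/2$ given the earlier entries. By the chain rule, the number of light positions satisfies $N(a)\le\log_2(1/\nu(a))$.

If $U\ne*$, the two arrays agree before position $(L_1,L_2)$ and differ there. That position is therefore light for at least one of them. Let $O\in\{1,2\}$ be the first such index, and put $O=0$ if $U=*$. When $O\ne0$ we have $\nu(A_O)\ge p_U(U)/2$, so $N(A_O)\le1+\log_2(1/p_U(U))$.

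Given $X_j$, the variable $U$ has at most $N(A_j)$ values if $O=j$, at most $m$ values if $O=3-j$, and one value if $O=0$. Hence

$$H(U|X_1)+H(U|X_2)\le2\ln3+\ln m+\mathbb E\ln\big(1+\log_2(1/p_U(U))\big),$$

and Jensen's inequality gives (19).

Now put $h=H(U|Q)$. Since $Y$ is a function of $U$, Remark 2 bounds the term $j=0$ of (10) by $h$. Applying (19) for each value of $Q$ and using concavity,

$$C_1+C_2-B\le3\ln m+\ln9-h+\ln(1+h/\ln2).$$

The right side decreases for $h\ge\frac32\ln m$. Therefore

$$\bar C\le\tfrac32\ln m+\ln\big(9+\tfrac{27}2\log_2m\big),$$

and the ratios tend to $4/3$ as $m\to\infty$. ∎

The same estimate holds for $\bar C_{\rm enh}$ in this example. It is Theorems 3 and 4 that separate $\bar C$ from $\bar C_{\rm enh}$.

## Appendix C: Proof of Lemma 4

Let $\mathbf X\sim\mu^*$, fix $p(u|\mathbf x,y)$, and put $\Delta=\max\{I(X_1;X_2|U),I(\mathbf X;U|Y)\}$. We first bound $\Delta$ from below, uniformly in the auxiliary channel.

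Consider three densities with respect to $d\mathbf x\,dP_U$:

- $f$ is the density of $(\mathbf X,U)$;
- $f_1$ is the density obtained by drawing $U$ from $p(u|y)$ instead;
- $f_2(\mathbf x,u)=p(x_1|u)p(x_2|u)$.

We have $D(f\|f_i)\le\Delta$ for $i=1,2$. Since $\|\sqrt f-\sqrt{f_i}\|^2\le D(f\|f_i)$, we get $\|\sqrt{f_1}-\sqrt{f_2}\|\le2\sqrt\Delta$. Define

$$\Gamma_i(\mathbf x,\mathbf x')=\int\sqrt{f_i(\mathbf x,u)f_i(\mathbf x',u)}\,dP_U(u).$$

The Cauchy–Schwarz inequality gives $\|\Gamma_1-\Gamma_2\|\le4\sqrt\Delta$. Let a tilde denote exchanging $x_2$ and $x_2'$. Since $\tilde\Gamma_2=\Gamma_2$, we have $\|\Gamma_1-\tilde\Gamma_1\|\le8\sqrt\Delta$.

By data processing for the Bhattacharyya coefficient, $\Gamma_1$ is at least the left side of (15). By Cauchy–Schwarz, $\tilde\Gamma_1$ is at most the right side. Hence $\Delta\ge\Delta_0$ for some $\Delta_0>0$ that does not depend on $p(u|\mathbf x,y)$.

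Fix $\rho'\in(\rho^*,\bar\rho)$ and take $p(\mathbf x)=(1-\epsilon)\mu^*+\epsilon\mu_{\rho'}$. Let $Q_0$ indicate the component. Given the auxiliary channel, we choose $Q$ according to two cases.

*Case 1: $I(X_1;X_2|U)\ge\Delta_0$ under $\mu^*$.* Take $Q=Q_0$. Then

$$I(\mathbf X;YU|Q)\ge(1-\epsilon)R_{\rm M}+\epsilon G_0(\rho'),$$

$$C_1+C_2-B\ge R_{\rm M}+(1-\epsilon)\Delta_0-\epsilon J(\rho').$$

*Case 2: $I(\mathbf X;U|Y)\ge\Delta_0$ under $\mu^*$.* Let $Q$ consist of $Q_0$ and a copy of $\mathbf X$ that is revealed independently with probability $\sqrt\epsilon$. Then

$$I(\mathbf X;YU|Q)\ge(1-\sqrt\epsilon)(1-\epsilon)(R_{\rm M}+\Delta_0),$$

$$C_1+C_2-B\ge R_{\rm M}+\sqrt\epsilon J(\rho^*)-\epsilon J(\rho').$$

In both cases the cuts $j=1,2$ are at least $C_j+(1-\sqrt\epsilon)(1-\epsilon)G_j(\rho^*)$, and $C_1+C_2>R_{\rm M}$. By (5), all these lower bounds exceed $R_{\rm M}$ for small $\epsilon>0$. None depends on the auxiliary channel, so $\bar C_{\rm enh}>R_{\rm M}$. ∎
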